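# Entropy Is Necessary for Robust Stability on All Detailed-Balanced Hypergraphs: A Sharp Threshold for Nodes with Contracting Internal Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-coupled flows on hypergraphs dissipate entropy under detailed balance. This paper determines which node dynamics can be attached to every such flow without loss of stability. The nodes come from a finite library, exchange one scalar quantity whose density ranges over a compact interval, have contracting internal states, and are damped with a gain $\kappa$. We prove that there is a sharp threshold $\kappa^*$. Above it, the library has an entropy, made of one convex function of the density shared by all node types and one storage function per type. All networks then satisfy a common exponential input-to-state stability estimate while they remain in the state domain. Below it, provided one type is stable in isolation, some finite autonomous detailed-balanced hypergraph has an open set of solutions that oscillate forever. Thus, up to an arbitrarily small change of the damping, asymptotic stability of each individual network on its state domain forces both an entropy and uniform robustness. The number of nodes, their sizes and the interaction order are unrestricted. Examples show that the order cannot be bounded and that Jacobians do not determine the threshold.

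## I. Introduction

In many networks, the rate at which two nodes exchange mass is set by a whole group of nodes. Hypergraphs and their adjacency tensors describe such interactions [2]. Zhang, Yang, Jiang and Cui [1] studied conservative flows of this kind under *tensor generalized detailed balance* (TGDB). They used the Kullback–Leibler divergence to establish stability and a local input-to-state stability (ISS) estimate, and they related robustness to the spectral gap of the Jacobian.

The nodes in that theory only hold mass. Neglected dynamics enter as an external input, and agents with their own dynamics are treated by simulation. A node that produces, consumes or stores mass, however, closes a feedback loop with the flow. If the hypergraph is not known in advance, one needs to know which node dynamics are safe on every balanced hypergraph, and whether the entropy method finds all of them.

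Sufficient conditions are classical. Dissipative subsystems can be interconnected safely [3], [4], and convex separable Lyapunov functions survive diffusion [5]. The converse theorems closest to our question are of a different kind. Colgate and Hogan [6] and Khong and van der Schaft [7] show that a linear plant must be passive if it tolerates every passive environment. Stramigioli [8] builds passive environments that extract arbitrarily large amounts of energy from a nonpassive nonlinear plant. Kharitenko and Scherer [9] show that a multiplier test for a linear plant is exact when a uniform gain bound is required over all replications of the plant.

A TGDB hypergraph is a much more restricted environment. It has no memory, no clock and no source of mass. It cannot read the internal states of the nodes, and it only moves mass from higher to lower density. We show that it nevertheless detects the absence of an entropy. For a finite library of nonlinear node types with one exchanged scalar and contracting internal states, on a compact state domain, the contributions are as follows.

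*1) A converse entropy theorem.* If no periodic motion of the nodes produces a surplus at every density level, then an entropy exists after any increase of the damping. Its convex part is common to all types, and its dissipation is quadratic.

*2) Destabilization by a finite balanced hypergraph.* If such a motion exists and one type is stable in isolation, then some finite TGDB network oscillates on an open set of initial states. No input, switching signal or perturbation of the nodes is used. Together with 1), this gives a sharp threshold, with no uniformity assumption over networks.

*3) Limits of spectral and low-order tests.* Two node types with the same linearization can each be stable on all hypergraphs and still oscillate when mixed. Also, stability at all orders up to $R$ does not imply stability at all orders, for any $R$.

Several ideas are borrowed. Deriving an entropy by separation from the impossibility of certain cycles goes back to Feinberg and Lavine [10]. Convexification by distant time shifts is due to Megretski and Treil [11], and the available storage to Willems [3]. The staggered nodes of Section V were suggested by the countercurrent effect in repeated averaging [12], [13].

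Section II collects preliminaries, and Section III states the model and the main theorem. Section IV constructs the entropy, and Section V the destabilizing hypergraph. Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Notations

### A. Basic notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for $L^r$ norms, and $\psi(s\pm)$ for one-sided limits. The constant $C$ may change from line to line. Three standard facts are used.

**(F1) Yosida approximation [14].** Let $\psi:\mathbb R\to[-1,1]$ be nondecreasing with $\psi(0)=0$, and let $\varepsilon>0$. Each $s$ has a unique decomposition $s=\hat s+\varepsilon\psi_\varepsilon(s)$ with $\psi(\hat s-)\le\psi_\varepsilon(s)\le\psi(\hat s+)$. Both summands are nondecreasing 1-Lipschitz functions of $s$ that vanish at $0$.

**(F2) Bernstein approximation [15].** A continuous nonnegative function on a simplex is a uniform limit of polynomials with nonnegative coefficients in the barycentric coordinates.

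**(F3) Converse Lyapunov theorem [16].** An asymptotically stable equilibrium of a $C^1$ vector field has arbitrarily small compact neighborhoods with smooth boundary on which the field points strictly inward.

### B. Balanced tensors

Following [1], a weighted hypergraph of order at most $R$ is given by tensor entries $a^{(r)}_{ikI}\ge0$, where $r\le R$ and $I\in[n]^{r-1}$. Repeated indices are allowed. The rate from node $k$ to node $i$ is
$$Q_{k\to i}(x)=\sum_{r=1}^R\sum_I a^{(r)}_{ikI}\prod_{j\in I}x_j .$$

**Assumption 1 (TGDB).** There is a positive vector $v$ with $v_ka^{(r)}_{ikI}=v_ia^{(r)}_{kiI}$ for all $r,i,k,I$.

We call $v_i$ the *size* of node $i$ and $y_i=x_i/v_i-1$ its (excess) *density*. With $W_{ik}(y)=v_kQ_{k\to i}(x)$, the net inflow to node $i$ is
$$u_i=\sum_{k\ne i}\big(Q_{k\to i}x_k-Q_{i\to k}x_i\big)=\sum_{k\ne i}W_{ik}(y)(y_k-y_i).\tag{1}$$
Assumption 1 makes $W_{ik}=W_{ki}$ a polynomial with nonnegative coefficients in $1+y_1,\dots,1+y_n$. Conversely, every such family of polynomials comes from a TGDB tensor. Multiplying $v$ and $W$ by the same constant will not change the dynamics, so we do not normalize $v$.

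### C. Realizable inflows

A nonempty proper subset $A\subset[n]$ is an *upper set* of $y\in\mathbb R^n$ if $\min_A y_i\ge\max_{A^c}y_k$. A pair $(y,u)$ with $\mathbf 1^\top u=0$ is *feasible* if $\sum_{i\in A}u_i<0$ for every upper set $A$ of $y$. The following lemma is a form of Gale's theorem [17].

**Lemma 1.** Feasible pairs form an open subset of $\mathbb R^n\times\mathbf 1^\perp$. For each feasible pair there are numbers $W_{ik}=W_{ki}\ge0$ with $u_i=\sum_kW_{ik}(y_k-y_i)$.

*Proof.* Every upper set of a vector close to $y$ is an upper set of $y$, which gives openness. By Farkas' lemma, it remains to show that $f^\top u\le0$ whenever $(f_i-f_k)(y_i-y_k)\ge0$ for all $i,k$. The nonempty proper superlevel sets of such an $f$ are upper sets of $y$. Since $f$ is a constant plus a nonnegative combination of their indicators, the claim follows. ∎

## III. Tensor-Coupled Flows with Node Dynamics

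### A. Model formulation

Fix an interval $J=[J_-,J_+]$ with $-1<J_-<0<J_+$, and a finite library $\mathcal L$ of node types. Type $\ell$ is given by maps $g_\ell$ into $\mathbb R$ and $h_\ell$ into $\mathbb R^q$, which are $C^1$ near $J\times\mathbb R^q$ and vanish at the origin. Its *production* at damping gain $\kappa\in\mathbb R$ is
$$p_\ell(y,z)=g_\ell(y,z)-\kappa y .$$
A *network* consists of a number $n\ge1$, sizes $v_i$, types $\ell_i$ and a TGDB tensor. Its dynamics are
$$\dot y_i=\frac{u_i}{v_i}+p_{\ell_i}(y_i,z_i)+w_i(t),\qquad \dot z_i=h_{\ell_i}(y_i,z_i),\tag{2}$$
where $u_i$ is given by (1) and $w$ is a locally bounded measurable input. For $p_\ell=0$, the density equation is the model of [1].

**Assumption 2 (Contracting internal dynamics).** There is $\mu>0$ such that, for all $\ell$, $y\in J$ and $z,z'$,
$$(z-z')^\top\big(h_\ell(y,z)-h_\ell(y,z')\big)\le-\mu\|z-z'\|^2 .$$

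This is Demidovich's condition [18]. It concerns only the internal state under a prescribed density, so the node itself may be unstable. Both assumptions are in force throughout.

Fix a closed ball $Z$ centered at $0$ with any radius larger than $\max_{\ell,y}\|h_\ell(y,0)\|/\mu$. Every $h_\ell(y,\cdot)$ points strictly into $Z$ on its boundary. Put $\Omega=J\times Z$, $\xi_i=(y_i,z_i)$ and $\|\xi\|_v^2=\sum_iv_i\|\xi_i\|^2$.

A solution is *admissible* if it remains in $\Omega^n$ for all $t\ge0$. If $w=0$ and $p_\ell(J_-,z)\ge0\ge p_\ell(J_+,z)$ on $Z$, every solution starting in $\Omega^n$ is admissible. A type is *stable in isolation* if the origin is locally asymptotically stable for (2) with $n=1$ and $w=0$.

### B. Entropy and the stability threshold

**Definition 1 (Entropy).** An *entropy at gain $\kappa$* consists of a convex function $\Phi$ on $J$, with $\Phi'$ Lipschitz and $\Phi(0)=\Phi'(0)=0$, and Lipschitz functions $S_\ell$ on $Z$, with the following properties for some $c,C>0$. First,
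$$c(y^2+\|z\|^2)\le\Phi(y)+S_\ell(z)\le C(y^2+\|z\|^2)\quad\text{on }\Omega.\tag{3}$$
Second, for every measurable $y:[0,T]\to J$ and every solution of $\dot z=h_\ell(y,z)$ in $Z$,
$$S_\ell(z(T))-S_\ell(z(0))+\int_0^T\Phi'(y)\,p_\ell(y,z)\,dt\le-c\int_0^T(y^2+\|z\|^2)\,dt.\tag{4}$$

For smooth $S_\ell$, (4) reads $\Phi'p_\ell+\nabla S_\ell^\top h_\ell\le-c(y^2+\|z\|^2)$. The choice $\Phi'(y)=\log(1+y)$ gives the Kullback–Leibler divergence used in [1].

**Theorem 1 (Sharp entropy threshold).** Under Assumptions 1 and 2, there is a finite number $\kappa^*$, depending only on the library and on $J$, with the following properties.

(i) An entropy exists at gain $\kappa$ if and only if $\kappa>\kappa^*$.

(ii) If $\kappa>\kappa^*$, there are $C,\eta>0$, independent of the network, such that
$$\|\xi(t)\|_v\le Ce^{-\eta t}\|\xi(0)\|_v+C\sup_{s\le t}\|w(s)\|_v\tag{5}$$
for as long as the solution remains in $\Omega^n$.

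(iii) If $\kappa<\kappa^*$ and some type is stable in isolation, there is a network with $w=0$ that has a compact forward-invariant set $\mathcal K\subset\Omega^n$ with nonempty interior, in which no solution converges. The hypergraph can be chosen to contain all pairwise edges.

The proof is completed in Section V.

**Corollary 1 (Necessity of entropy).** For each $\kappa$, the following are equivalent.

(a) An entropy exists at gain $\kappa$.

(b) At some gain $\kappa'<\kappa$, estimate (5) holds with constants independent of the network.

(c) At some gain $\kappa'<\kappa$, the origin of every unforced network is asymptotically stable and attracts all admissible solutions.

*Proof.* Parts (i) and (ii) give (a)⇒(b), and (b)⇒(c) is immediate. Under (c), every type is stable in isolation at gain $\kappa'$. Part (iii) gives $\kappa^*\le\kappa'<\kappa$, and (i) gives (a). ∎

**Remark 1.** Statement (c) involves no rate, no input and no uniformity over networks. The small change of gain cannot be omitted. For $g=-y^3$, no internal state and $\kappa=0$, all networks converge, but (4) fails for every $\Phi$.

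We first record the classical direction.

**Proposition 1 (Entropy implies uniform ISS).** If an entropy exists at gain $\kappa$, then (5) holds.

*Proof.* The function $V=\sum_iv_i\big(\Phi(y_i)+S_{\ell_i}(z_i)\big)$ is absolutely continuous along solutions. The flow contributes
$$-\sum_{i<k}W_{ik}(y)(y_i-y_k)\big(\Phi'(y_i)-\Phi'(y_k)\big)\le0$$
to $\dot V$. By (4), $\dot V\le-c\|\xi\|_v^2+C\|\xi\|_v\|w\|_v$ almost everywhere. Now use (3) and the inequalities of Young and Grönwall. ∎

## IV. Existence of an Entropy

### A. Signals and sustaining cycles

A *signal* is a measurable map $y:\mathbb R\times\mathcal L\to J$, that is, one density history for each type. Integrals, norms and the inner product $\langle\cdot,\cdot\rangle$ include the sum over types. For periodic signals they are taken over one period.

A *pulse* is a signal with bounded support. It is *simple* if it takes finitely many values. Its response is the solution of $\dot z=h_\ell(y,z)$ that vanishes in the far past, and its production is denoted $H_\kappa y=p_\ell(y,z)$. A periodic signal has a unique periodic response, which lies in the interior of $Z$ and defines its production.

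Let $L$ be a Lipschitz constant of all $p_\ell$ and $h_\ell$ on $\Omega$. Assumption 2 gives
$$\|z(t)-z'(t)\|\le e^{-\mu(t-s)}\|z(s)-z'(s)\|+L\int_s^te^{-\mu(t-\tau)}|y-y'|\,d\tau.\tag{6}$$
Hence response and production are Lipschitz functions of the signal in $L^1$, $L^2$ and $L^\infty$, both for pulses and for periodic signals.

**Definition 2 (Sustaining cycle).** Let $Y$ be a periodic signal on a nonempty sublibrary, whose components are nonconstant trigonometric polynomials with values in the interior of $J$. Let $P$ be its production at gain $\kappa$, and suppose that $\alpha=\min Y$ and $\beta=\max Y$ are nonzero. Then $Y$ is a *sustaining cycle* if both of the following hold.

(C+) If $\beta>0$, then $\int_{\{Y>\theta\}}P>0$ for $0\le\theta<\beta$, and $P>0$ wherever $Y=\beta$.

(C−) If $\alpha<0$, then $\int_{\{Y<\theta\}}P<0$ for $\alpha<\theta\le0$, and $P<0$ wherever $Y=\alpha$.

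*Interpretation.* On average, mass is produced above every positive level and consumed below every negative level. The surplus can therefore be removed by downhill flows alone.

**Theorem 2 (Cycle or entropy).** A sustaining cycle and an entropy cannot exist at the same gain. If there is no sustaining cycle at gain $\kappa$, then there is an entropy at every gain $\kappa'>\kappa$.

Separation first gives a monotone multiplier on each subinterval of $J$. This multiplier may be discontinuous and may vanish on most of the interval. The main step converts these degenerate multipliers into one Lipschitz multiplier with quadratic dissipation.

### B. Monotone multipliers

**Lemma 2 (Separation).** Let $I\subset J$ be an interval containing $0$. Let $\mathcal M$ be a nonempty convex set of uniformly bounded functions on $I$ that vanish at $0$, closed under pointwise convergence. For $c\ge0$, put
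$$E(\psi,y)=\langle\psi(y),H_\kappa y\rangle+c\|y\|_2^2 .$$
Then either some $\psi\in\mathcal M$ has $E(\psi,y)\le0$ for all simple pulses with values in $I$, or one such pulse has $\min_{\psi\in\mathcal M}E(\psi,y)>0$.

*Proof.* The set $\mathcal M$ is compact in the product topology, and $E(\cdot,y)$ is affine and continuous when $y$ is simple. Suppose the first alternative fails. Then finitely many simple pulses $y^j$ satisfy $\max_jE(\psi,y^j)>0$ for all $\psi$. The compact convex set $\{(E(\psi,y^j))_j:\psi\in\mathcal M\}$ thus misses the nonpositive orthant. Strict separation and rational approximation give integers $n_j\ge0$ with $\min_\psi\sum_jn_jE(\psi,y^j)>0$.

Let $y$ consist of $n_j$ translates of each $y^j$, separated by long gaps. By (6) and $\psi(0)=0$, we have $E(\psi,y)\to\sum_jn_jE(\psi,y^j)$ uniformly in $\psi$ as the gaps grow. ∎

**Lemma 3 (A multiplier on each interval).** Suppose there is no sustaining cycle at gain $\kappa$. Let $[\alpha,\beta]$ be a nondegenerate interval in the interior of $J$ that contains $0$. Then there is a nondecreasing $\psi:\mathbb R\to\mathbb R$, constant on $(-\infty,\alpha]$ and on $[\beta,\infty)$, with $\psi(0)=0$ and $\psi(\beta)-\psi(\alpha)=1$, such that
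$$\langle\chi,H_\kappa y\rangle\le0\tag{7}$$
for every pulse $y$ with values in $[\alpha,\beta]$ and every measurable $\chi$ of bounded support with $\psi(y-)\le\chi\le\psi(y+)$.

*Proof.* Apply Lemma 2 with $c=0$ to the set of all nondecreasing functions with this normalization.

Suppose the first alternative holds for $\psi$. On a bounded time interval containing the supports of $y$ and $\chi$, approximate $y$ uniformly by simple pulses $y^k$ with values in $[\alpha,\beta]$. Where $H_\kappa y>0$, take $y^k>y$ or $y^k=y=\beta$. Elsewhere in that time interval, take $y^k<y$ or $y^k=y=\alpha$. Then $\chi H_\kappa y\le\psi(y^k)H_\kappa y$ pointwise, and $\|H_\kappa y^k-H_\kappa y\|_1\to0$. This gives (7).

It remains to show that the second alternative yields a sustaining cycle. Test it with unit step functions $\psi$, and repeat the pulse with a long period. We obtain a periodic signal $y$ with values in $[\alpha,\beta]$, its production $P$, and $m>0$ such that
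$$\int_{\{y>\theta\}}P\ge m\quad(0\le\theta<\beta),\qquad\int_{\{y<\theta\}}P\le-m\quad(\alpha<\theta\le0).\tag{8}$$
In the following steps $m$ may decrease, but it stays positive.

*Step 1 (nonzero endpoints).* Suppose $\alpha=0$; the case $\beta=0$ is symmetric. If $B=\{y=0,\ P<0\}$ has positive measure, set $y=-\varepsilon$ on $B$ and $\alpha=-\varepsilon$. The new sublevel sets in (8) all equal $B$. If $B$ is null, then $\int P\ge m$, and we add $\varepsilon$ to $y$, $\alpha$ and $\beta$. In both cases $P$ changes by $O(\varepsilon)$, so (8) holds for small $\varepsilon$, now with $\alpha\beta\ne0$.

*Step 2 (continuity).* Condition (8) survives a change of $y$ within $[\alpha,\beta]$ on a set of small measure. It also survives a small increase of the gain. By Lusin's theorem, we may assume that $y$ is continuous and that $P$ is its production at a gain $\kappa+\sigma$ with $\sigma>0$.

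*Step 3 (smoothing).* Choose $Y$ with nonconstant trigonometric polynomials as components and
$$\|Y-y-\delta P\|_\infty\le\delta^2 .$$
Its production at gain $\kappa$ is $\tilde P=P+\sigma Y+O(\delta)$, uniformly in time. Where $|P|>\delta$, the difference $Y-y$ has the sign of $P$. Hence $(1_{\{Y>\theta\}}-1_{\{y>\theta\}})P\ge-\delta$ everywhere, for every $\theta$.

If $\beta>0$, it follows that $\int_{\{Y>\theta\}}\tilde P\ge m-O(\delta)$ for $0\le\theta<\beta$. In particular $\max Y\ge\beta$ for small $\delta$. Wherever $Y\ge\beta$ we have $P\ge-\delta$, so $\tilde P\ge\sigma\beta-O(\delta)>0$. This covers the remaining levels and the maximum points, and proves (C+). If $\beta<0$, then $\max Y<0$ for small $\delta$. The argument for (C−) is symmetric. Thus $Y$ is a sustaining cycle at gain $\kappa$, a contradiction. ∎

### C. Quadratic entropy dissipation

Let $G_\ell$ be the transfer function from $y$ to $g_\ell(y,z)$, linearized at the origin. It is stable by Assumption 2.

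**Lemma 4 (Small signals).** If $\operatorname{Re}G_\ell(\mathrm i\omega)>\kappa$ for some $\ell$ and $\omega>0$, there is a sustaining cycle at gain $\kappa$. If there is no sustaining cycle at gain $\kappa$ and $\sigma>0$, then $H=H_{\kappa+\sigma}$ satisfies
$$\langle d,H(f+d)-Hf\rangle\le-\tfrac\sigma2\|d\|_2^2+C\|d\|_\infty^2\big(\|f\|_2^2+\|f+d\|_2^2\big)\tag{9}$$
for all pulses $f$ and $f+d$.

*Proof.* For type $\ell$, the signal $Y=\varepsilon\cos\omega t$ has production $\varepsilon\operatorname{Re}[(G_\ell(\mathrm i\omega)-\kappa)e^{\mathrm i\omega t}]+o(\varepsilon)$, uniformly in time. For $0\le\theta<\varepsilon$, the set $\{Y>\theta\}$ is, within one period, a symmetric interval on which the sine has mean zero and the cosine has mean at least $2/\pi$. So (C+) holds for small $\varepsilon$, and (C−) follows in the same way.

If there is no cycle, then $\operatorname{Re}G_\ell\le\kappa$ on the imaginary axis. By Plancherel's theorem, the linearization $H^0$ of $H$ satisfies $\langle d,H^0d\rangle\le-\sigma\|d\|_2^2$.

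Let $\zeta$ be the difference of the responses to $f+d$ and $f$. Let $B$ be the set on which at least one of the two states $(y,z)$ has norm greater than $r$. By (6) and Chebyshev's inequality,
$$|B|\le Cr^{-2}\big(\|f\|_2^2+\|f+d\|_2^2\big).$$
The increments of $h_\ell$ and $g_\ell$ differ from their linearizations at the origin by at most $(\varpi(r)+C1_B)(|d|+\|\zeta\|)$, where $\varpi(r)\to0$ as $r\to0$. The linearized internal dynamics are stable, so (6) gives
$$\|H(f+d)-Hf-H^0d\|_2\le C\varpi(r)\|d\|_2+C\|d\|_\infty|B|^{1/2}.$$
Fix $r$ with $C\varpi(r)\le\sigma/4$ and apply Young's inequality. ∎

**Proposition 2 (A Lipschitz multiplier).** Suppose there is no sustaining cycle at gain $\kappa$, and let $\kappa'>\kappa$. Then there are $c>0$ and a nondecreasing 1-Lipschitz function $\phi$ on $J$, with $\phi(0)=0$, such that
$$\langle\phi(y),H_{\kappa'}y\rangle\le-c\|y\|_2^2\quad\text{for every pulse }y.\tag{10}$$

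*Proof.* Write $\kappa'=\kappa+2\sigma$ and $H=H_{\kappa+\sigma}$, so that $H_{\kappa'}y=Hy-\sigma y$. By density, it suffices to prove (10) for simple pulses.

Suppose this is impossible. Lemma 2 with $c=1/j$ gives pulses $y^j$ with $N_j=\|y^j\|_2^2>0$ and
$$\liminf_{j\to\infty}N_j^{-1}\langle\phi(y^j),Hy^j-\sigma y^j\rangle\ge0\tag{11}$$
for every nondecreasing Lipschitz $\phi$ with $\phi(0)=0$. Define probability measures $\nu_j$ on $J$ by
$$\int F\,d\nu_j=N_j^{-1}\langle F(y^j),(y^j)^2\rangle .$$
Passing to a subsequence, we may assume that $\nu_j\to\nu$ weakly. We write $y$ for $y^j$.

*Step 1 (no concentration at zero).* Let $d=\max(-\delta,\min(y,\delta))$. For small $\delta$, (9) with $f=0$ and the $L^1$ Lipschitz bound give
$$\langle d,Hy\rangle\le-\tfrac\sigma4\|d\|_2^2+C\delta\|y-d\|_1 .$$
By (11),
$$\tfrac\sigma4\,\nu(\{0\})\le C\int\frac{\delta(|s|-\delta)_+}{s^2}\,d\nu(s).$$
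The integrand is at most $1/4$ and tends to zero pointwise as $\delta\to0$. Hence $\nu(\{0\})=0$.

*Step 2 (choice of an interval).* Put $d\rho=s^{-2}d\nu$, and let $[\bar\alpha,\bar\beta]$ be the convex hull of $\{0\}\cup\operatorname{supp}\nu$. Call the positive side *active* if $\bar\beta>0$, and the negative side active if $\bar\alpha<0$. By Step 1, at least one side is active.

For small $\iota>0$, choose $\beta\in(0,\bar\beta)$ and $\alpha\in(\bar\alpha,0)$ on the active sides by
$$\int(s-\beta)_+\,d\rho=\iota,\qquad\int(\alpha-s)_+\,d\rho=\iota .$$
On an inactive side, set the endpoint to $0$. As $\iota\to0$, the endpoints tend to $\bar\beta$ and $\bar\alpha$. Since $\iota\le(\bar\beta-\beta)\rho(s>\beta)$ on an active positive side, and similarly on the negative side,
$$\frac{\beta\,\rho(s>\beta)}{\iota}\to\infty,\qquad\frac{|\alpha|\,\rho(s<\alpha)}{\iota}\to\infty\tag{12}$$
on the respective active sides.

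*Step 3 (regularization).* Take $\psi$ from Lemma 3 for $[\alpha,\beta]$, and write $y=\hat y+\varepsilon\psi_\varepsilon(y)$ by (F1). Decompose
$$y=f+d+e,$$
where $f$ is the projection of $\hat y$ onto $[\alpha,\beta]$, $d=\varepsilon\psi_\varepsilon(y)$ and $e=\hat y-f$. Each summand is zero or has the sign of $y$, so all partial sums are pulses bounded in modulus by $|y|$. Moreover,
$$|e|\le\operatorname{dist}(y,[\alpha,\beta]),\qquad\psi(f-)\le\psi_\varepsilon(y)\le\psi(f+).$$
Below, $C$ is independent of $j$, $\varepsilon$ and $\iota$. By (7) and $f\psi_\varepsilon(y)\ge0$,
$$\langle\psi_\varepsilon(y),Hf\rangle\le0 .$$
By (9) and $\|d\|_\infty\le\varepsilon$,
$$\langle\psi_\varepsilon(y),H(f+d)-Hf\rangle\le C\varepsilon N_j .$$
Split $e=e'+e''$ according to whether $y$ lies on an active or an inactive side. Since $|\psi_\varepsilon(y)|\le\min(1,|y|/\varepsilon)$,
$$\langle\psi_\varepsilon(y),Hy-H(f+d)\rangle\le C\|e'\|_1+C\varepsilon^{-1}N_j^{1/2}\|e''\|_2 .$$
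Weak convergence gives $\limsup\|e'\|_1/N_j\le2\iota$. The closure of an inactive side is $\nu$-null by Step 1, so $\|e''\|_2^2/N_j\to0$. Adding the three estimates and using (11) yields
$$\sigma\limsup_jN_j^{-1}\langle\psi_\varepsilon(y),y\rangle\le C(\varepsilon+\iota).$$

*Step 4 (contradiction).* We have $\psi_\varepsilon(s)=\psi(\beta)$ for $s>\beta+\varepsilon$ and $\psi_\varepsilon(s)=\psi(\alpha)$ for $s<\alpha-\varepsilon$. Also $s\psi_\varepsilon(s)\ge0$ everywhere. Use weak convergence on these two open sets, and then let $\varepsilon\to0$. This gives
$$\psi(\beta)\,\beta\,\rho(s>\beta)+|\psi(\alpha)|\,|\alpha|\,\rho(s<\alpha)\le C\iota/\sigma .$$
The weights $\psi(\beta)$ and $|\psi(\alpha)|$ sum to one, and an inactive side has weight zero. For small $\iota$ this contradicts (12). ∎

*Proof of Theorem 2.* Suppose a cycle $Y$ and an entropy exist at the same gain. Writing $\Phi'$ as the integral of $\Phi''\ge0$ gives
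$$\int\Phi'(Y)P=\int_0^{J_+}\Phi''(\theta)\Big(\int_{\{Y>\theta\}}P\Big)d\theta-\int_{J_-}^0\Phi''(\theta)\Big(\int_{\{Y<\theta\}}P\Big)d\theta\ge0 .$$
But (4), taken over one period and summed over types, makes the left side negative.

Now suppose there is no cycle at gain $\kappa$, and take $\phi$ and $c$ from Proposition 2. At gain $\kappa'$, define the available storage
$$S^0_\ell(z_0)=\sup_{T\ge0,\;y}\int_0^T\Big(\phi(y)\,p_\ell(y,z)+\tfrac c2y^2\Big)dt,\qquad z(0)=z_0 .$$
Compare $z$ with the response from rest. By (6) and (10), each integral is at most $-\frac c2\|y\|_2^2+C\|z_0\|\|y\|_2$. Thus $0\le S_\ell^0(z_0)\le C\|z_0\|^2$. By (6), $S_\ell^0$ is Lipschitz. Concatenating inputs gives
$$S^0_\ell(z(T))-S^0_\ell(z(0))+\int_0^T\phi(y)\,p_\ell\,dt\le-\tfrac c2\int_0^Ty^2\,dt .$$
Finally, Assumption 2 gives $yp_\ell+z^\top h_\ell\le Cy^2-\frac\mu2\|z\|^2$. Therefore
$$\Phi(y)=\int_0^y\phi+\tfrac\varepsilon2y^2,\qquad S_\ell=S_\ell^0+\tfrac\varepsilon2\|z\|^2$$
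is an entropy for small $\varepsilon>0$. ∎

## V. Instability on a Finite Balanced Hypergraph

### A. Realization of a sustaining cycle

**Theorem 3.** Suppose that, at gain $\kappa$, a sustaining cycle exists and some type is stable in isolation. Then there is a network as in Theorem 1(iii).

The network has several kinds of nodes, all taken from the library. Many *workers* follow the cycle with staggered phases, and a large *reservoir* absorbs their net production. Four small *clock* nodes encode the phase. Two small *rails* feed an *inverter*, which makes it possible to use only nonnegative tensor entries.

*Proof.* Let $Y$ be the cycle, with period $T$, production $P$, minimum $\alpha$ and maximum $\beta$. Fix a nondegenerate compact interval $I$ inside $(0,\beta)$ if $\beta>0$, and inside $(\alpha,0)$ otherwise.

*Step 1 (a feasible nominal motion).* For each type $\ell$ in the cycle, take $N$ workers of size $T/N$ with nominal densities $Y_\ell(t+jT/N)$, $j\in[N]$. Add six nodes of any type and of size $\varepsilon$, with smooth $T$-periodic nominal densities in $I$. Number all these nodes $1,\dots,n'$. Write $\bar y(t)$ for their nominal densities and $\bar z(t)$ for the periodic responses. The reservoir is node $0$, with $\bar y_0=0$. The required inflows are
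$$\bar u_i=v_i\big(\dot{\bar y}_i-p_{\ell_i}(\bar y_i,\bar z_i)\big)\quad(i\ge1),\qquad\bar u_0=-\sum_{i\ge1}\bar u_i .$$
We claim that $N$ can be fixed so that, for any choice of the six paths and all sufficiently small $\varepsilon$, the nominal pair is feasible at all times.

Let $A$ be an upper set with $0\notin A$, and put $\theta=\min_A\bar y_i\ge0$. Such a set exists only if $\beta>0$. At maximum points of $Y$ we have $\dot Y=0$ and $P>0$. Hence there is a fixed $\beta_1\in(\max I,\beta)$ such that $P-\dot Y>0$ wherever $Y\ge\beta_1$. If $\theta\ge\beta_1$, every node in $A$ is a worker with $\bar u_i<0$.

If $\theta\le\beta_1$, the workers' contribution to $-\sum_A\bar u_i$ is a Riemann sum for
$$\int_{\{Y>\theta\}}(P-\dot Y)=\int_{\{Y>\theta\}}P .$$
A nonconstant trigonometric polynomial takes each value a bounded number of times per period. So the error, including ties, is $O(1/N)$ uniformly in $t$ and $\theta$. The integral is continuous and positive in $\theta$, hence bounded away from zero on $[0,\beta_1]$. The six small nodes contribute $O(\varepsilon)$. Thus $\sum_A\bar u_i<0$.

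If $0\in A$, apply the same argument to $A^c$, using (C−) and $\sum_i\bar u_i=0$. This proves the claim.

*Step 2 (a trapping tube).* Give the two rails constant nominal densities $b_-<b_+$ in $I$. Give the clocks the densities
$$b\mathbf 1+\varrho\,(\cos\omega t,\ \sin\omega t,\ \cos k\omega t,\ \sin k\omega t),$$
where $\omega=2\pi/T$ and $I=[b-\varrho,b+\varrho]$. Then $\bar y$ is an embedded closed curve in $\mathbb R^{n'}$ with speed at least $\Lambda=\varrho k\omega$. Also $\|\dot{\bar z}\|\le C_0$, with $C_0$ independent of $k$. Choose the integer $k$ so that
$$2C_0(L+1)/\Lambda\le\mu/2,\tag{13}$$
and then fix $\varepsilon$ as in Step 1.

Near the curve, use tubular coordinates $y=\bar y(\vartheta)+e$ with $e\perp\bar y'(\vartheta)$, and put $\zeta=z-\bar z(\vartheta)$. Define target inflows, which depend on densities only, by
$$U_i(y)=v_i\big(\bar y_i'(\vartheta)-Ke_i-p_{\ell_i}(y_i,\bar z_i(\vartheta))\big),\qquad U_0=-\sum_{i\ge1}U_i .$$
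For actual inflows $u$, call $\|((u_i-U_i)/v_i)_{i=1}^{n'}\|$ the *inflow error*. Consider the tube
$$\mathcal T=\{\|e\|\le r,\ \|\zeta\|\le Br\},\qquad B\ge1 .$$
If the inflow error is at most $r$, then in $\mathcal T$
$$\dot y=\bar y'(\vartheta)-Ke+d,\qquad\|d\|\le(L+1)Br.\tag{14}$$
Differentiating $e^\top\bar y'(\vartheta)=0$ gives, for small $r$,
$$|\dot\vartheta-1|=\left|\frac{e^\top\bar y''+d^\top\bar y'}{\|\bar y'\|^2-e^\top\bar y''}\right|\le C_1r+\frac{2(L+1)Br}{\Lambda},$$
where $C_1=2\max\|\bar y''\|/\Lambda^2$.

We have $\dot\zeta=h(y,z)-h(\bar y,\bar z)-(\dot\vartheta-1)\bar z'$, with $h$ acting nodewise. On the face $\|\zeta\|=Br$, Assumption 2 and (13) therefore give
$$\tfrac{d}{dt}\|\zeta\|\le\big(-\tfrac\mu2B+L+C_0C_1\big)r .$$
On the face $\|e\|=r$, (14) gives
$$\tfrac{d}{dt}\|e\|\le\big(-K+(L+1)B\big)r .$$
Choose $B$, and then $K$, so that both bounds are negative.

Put $\Delta=(b_+-b_-)/8$. Choose $r\le\Delta$ so small that $\mathcal T$ lies in the interior of $\Omega^{n'}$, that $\dot\vartheta\ge1/2$ under (14), and that $((y_0,y),U(y))$ is feasible on
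$$\mathcal Y=\{|y_0|\le r,\ \|e\|\le r\}.$$
The last requirement can be met by Step 1 and the openness in Lemma 1.

At each point of $\mathcal Y$, Lemma 1 gives constant weights that realize $U$ exactly at that point, and approximately nearby. Inflows are linear in the weights. A partition of unity thus gives continuous symmetric weights $W^\circ_{ik}\ge0$ on $\mathbb R^{n'+1}$ whose inflow error on $\mathcal Y$ is at most $r/3$.

*Step 3 (the inverter).* Add a node $*$ of any type and of size $\varepsilon_*$. Put $X_i=1+y_i$ and $b_*=(b_++b_-)/2$, and define
$$\Xi=\frac{X_*+\gamma\sum_{i=0}^{n'}X_i}{1+b_*},\qquad\gamma=\frac{\Delta}{(n'+1)(1+J_+)} .$$
Consider the slab $1-\delta\le\Xi\le1$, where $0<\delta\le\Delta/(1+b_*)$. In this slab, $b_*-2\Delta\le y_*\le b_*$. On $\mathcal Y$, the rail densities $y_\pm$ therefore satisfy $y_+-y_*\ge\Delta$ and $y_*-y_-\ge\Delta$.

Connect the inverter to the rails by
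$$W_{*+}=\varepsilon_*A_1,\qquad W_{*-}=\varepsilon_*A_2\,\Xi^D,$$
with $D$ a positive integer. These are polynomials with nonnegative coefficients in $X$. They give
$$(1+b_*)\dot\Xi=A_1(y_+-y_*)-A_2\Xi^D(y_*-y_-)+F,\qquad F=p_{\ell_*}+\gamma\sum_{i=0}^{n'}\dot y_i .$$
Suppose the inflow error is at most $r$ and $|u_0|\le v_0$. By (14), $|F|$ is then bounded by a constant $C_2$ that does not depend on any remaining choice. Take
$$A_1\Delta>C_2+1,\qquad A_2\Delta>C_2+A_1|J| .$$
Then $\dot\Xi<0$ when $\Xi=1$. Also $\dot\Xi>0$ when $\Xi=1-\delta$, provided that
$$A_2(1-\delta)^D|J|\le1.\tag{15}$$

*Step 4 (the tensor and the reservoir).* The set $\{X\ge0:\Xi=1\}$ is a simplex whose barycentric coordinates are positive multiples of the $X_i$. Regard $W^\circ_{ik}$ as a function on it. By (F2), there are polynomials $W_{ik}=W_{ki}$ with nonnegative coefficients whose inflow error is at most $r/2$ on $\mathcal Y$ when $\Xi=1$.

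Choose $\delta$ so that this error is at most $2r/3$ throughout the slab, and then choose $D$ to satisfy (15). Choose $\varepsilon_*$ so that the inverter adds at most $r/3$ to the inflow error through the rails.

Give the reservoir a type that is stable in isolation. By (F3), choose an inward-pointing compact neighborhood $\mathcal U_0$ of its origin, inside the interior of $\Omega$ and inside $\{|y_0|\le r\}$. The inflow $u_0$ is bounded independently of $v_0$. For large $v_0$, we have $|u_0|\le v_0$, and the field still points strictly into $\mathcal U_0$.

The weights now define a TGDB tensor. The set
$$\mathcal K=\{(y,z)\in\mathcal T,\ \ \xi_0\in\mathcal U_0,\ \ 1-\delta\le\Xi\le1,\ \ z_*\in Z\}$$
is compact and has nonempty interior. The vector field points strictly inward on every face, so $\mathcal K$ is forward invariant. The phase $\vartheta$ modulo $T$ is a continuous function of the state, and $\dot\vartheta\ge1/2$ on $\mathcal K$. Hence no solution in $\mathcal K$ converges.

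Adding a small positive constant to every $W_{ik}$ preserves the strict inward conditions and keeps $\dot\vartheta$ positive. This adds all pairwise edges. ∎

*Proof of Theorem 1.* Define
$$\kappa^*=\sup\{\kappa:\text{ a sustaining cycle exists at gain }\kappa\}.\tag{16}$$
Lemma 4 gives $\kappa^*>-\infty$. For large $\kappa$, the function $\frac12(y^2+\|z\|^2)$ is an entropy, so $\kappa^*<\infty$ by Theorem 2.

Lowering the gain adds a positive multiple of $Y$ to $P$, which preserves (C+) and (C−). Thus cycles exist at all gains below $\kappa^*$. By Theorem 2, entropies exist above $\kappa^*$ and not below it. An entropy remains one at slightly smaller gains, because $y\Phi'(y)\le Cy^2$. Hence none exists at $\kappa^*$. This proves (i). Proposition 1 gives (ii), and Theorem 3 gives (iii). ∎

### B. Exactly conservative networks

A node that only stores mass internally has a curve of equilibria, so it is not stable in isolation. The construction extends to such nodes.

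**Corollary 2.** Suppose $g_\ell=-\nabla M_\ell^\top h_\ell$ for smooth functions $M_\ell(z)$ with $M_\ell(0)=0$. At $\kappa=0$ and $w=0$, the total
$$M=\sum_iv_i\big(y_i+M_{\ell_i}(z_i)\big)$$
is then conserved. Suppose that, for one type, the origin of $\dot z=h_\ell(-M_\ell(z),z)$ is asymptotically stable. If $\kappa^*>0$, the conclusion of Theorem 1(iii) holds at $\kappa=0$.

*Proof.* Use that type for the reservoir. By (F3), choose an inward-pointing neighborhood $\mathcal U\subset Z$ for the reduced equation, with $|M_\ell|\le r/2$ on $\mathcal U$. In the definition of $\mathcal K$, replace $\xi_0\in\mathcal U_0$ by $z_0\in\mathcal U$ and $|M|\le1$. The last condition is conserved, and it forces $y_0=-M_\ell(z_0)+O(1/v_0)$. For large $v_0$, we have $|y_0|\le r$, and $\dot z_0$ points strictly into $\mathcal U$. The rest of the proof is unchanged. ∎

## VI. Examples

### A. The threshold is not determined by Jacobians

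Let $q=1$ and $J\supset[-\frac12,\frac12]$. Consider two types with
$$g_j=-1000z,\qquad h_j=\phi_j(y)-z,\qquad\phi_1(y)=y,\quad\phi_2(y)=\log(1+y).$$

**Proposition 3.** At $\kappa=1$, all networks built from a single type satisfy (5). For every network built from both types, the Jacobian at the origin has its spectrum in $\{\operatorname{Re}\lambda\le-1\}$. Nevertheless, some such network has an open set of nonconvergent admissible solutions.

*Proof.* For type $j$ alone, take $\Phi'=\phi_j$ and $S=500z^2$. Then $\Phi'p_j+S'h_j=-\kappa y\phi_j(y)-1000z^2$, so this is an entropy for every $\kappa>0$. Both types have the same linearization. Along any linearized network at $\kappa=1$, the function $V=\sum_iv_i(y_i^2+1000z_i^2)$ satisfies $\dot V\le-2V$, which gives the spectral bound.

Suppose the two types have a common entropy at a gain $\kappa>0$. Put $A=\Phi'(\frac12)>0$ and $B=-\Phi'(-\frac12)>0$. Drive type $j$ with a periodic square wave that equals $\frac12$ for a fraction $\pi_j$ of the time and $-\frac12$ otherwise. As the period shrinks, the response tends uniformly to the constant $z_j=\pi_j\phi_j(\frac12)+(1-\pi_j)\phi_j(-\frac12)$. Then (4) gives
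$$-1000z_j\big(\pi_jA-(1-\pi_j)B\big)\le\tfrac\kappa2(A+B).$$
For $\pi_1=0.53$ we have $z_1=0.03$. For $\pi_2=0.6$ we have $z_2<-0.03$. Hence
$$0.47B-0.53A\le\tfrac{\kappa}{60}(A+B),\qquad0.6A-0.4B\le\tfrac{\kappa}{60}(A+B).$$
Adding these gives $\kappa\ge2.1$. So the mixed library has $\kappa^*\ge2.1$, and Theorem 1(iii) applies at $\kappa=1$. ∎

*Interpretation.* The first type dissipates a quadratic entropy, and the second a Kullback–Leibler entropy. Certifying each type separately is not enough, because the convex part of the entropy must be shared.

### B. No finite interaction order suffices

**Proposition 4.** For the single type $g=h=y-z$, we have $\kappa^*=1$. Every pairwise network is asymptotically stable for every $\kappa>0$. For each $R$ there is $\kappa\in(0,1)$ at which all admissible solutions of all unforced networks of order at most $R$ converge to the origin, while some network of higher order oscillates.

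*Proof.* The function $\frac12(y^2+z^2)$ is an entropy for $\kappa>1$. Since $G(s)=s/(s+1)$, Lemma 4 gives cycles for $\kappa<1$. In a pairwise network, the mode with Laplacian eigenvalue $\lambda\ge0$ has trace $-(\kappa+\lambda)$ and determinant $\kappa+\lambda$, so it is stable.

At order at most $R$, the weights satisfy
$$(1+J_-)^{R-1}W_{ik}(0)\le W_{ik}(y)\le(1+J_+)^{R-1}W_{ik}(0)\quad\text{on }J^n .$$
Thus $|W_{ik}-\bar W_{ik}|\le\varrho_R\bar W_{ik}$ for constant weights $\bar W$ and a number $\varrho_R<1$ depending only on $R$ and $J$. Let $\mathsf L$ be the Laplacian of $\bar W$, which is self-adjoint in the $v$-weighted inner product. The coupling has the form $-\mathsf Ly-\mathsf L^{1/2}\Theta(t)\mathsf L^{1/2}y$ with $\|\Theta(t)\|\le\varrho_R$.

Up to sign, the loop around $\Theta$ has modal frequency responses
$$\frac{\lambda}{\lambda-\Gamma(\omega)},\qquad\Gamma(\omega)=\frac{\omega^2}{1+\mathrm i\omega}-\kappa .$$
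Let $\frac12\le\kappa<1$. If $\operatorname{Re}\Gamma\le0$, the modulus of this response is at most $1$. Otherwise $|\omega|>1$, so $|\operatorname{Im}\Gamma|\ge\frac12$, while $\operatorname{Re}\Gamma\le1-\kappa$. The modulus is then at most $3-2\kappa$.

For $\kappa$ close to $1$ we have $\varrho_R(3-2\kappa)<1$. The small-gain theorem [16] gives $\mathsf L^{1/2}y\in L^2$, so the state tends to zero. Theorem 1(iii) supplies an oscillating network at the same gain, and its order must exceed $R$. ∎

## VII. Conclusion

For finite libraries of nodes with one exchanged scalar and contracting internal states, the entropy method gives the exact damping threshold for stability on all detailed-balanced hypergraphs over a compact state domain. Above the threshold, one convex function shared by all types yields an ISS estimate independent of the network. Below it, if one type is stable in isolation, a finite autonomous hypergraph sustains oscillations.

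The theorem does not decide convergence at the threshold itself, and the proof gives no bound on the size or order of the oscillating network. Vector-valued flows and noncontracting internal dynamics are not covered.

## References

[1] C. Zhang, H. Yang, B. Jiang, and S. Cui, "Stability and robustness of tensor-coupled flow-conservation dynamical systems on hypergraphs," arXiv:2604.10260, 2026.

[2] C. Bick, E. Gross, H. A. Harrington, and M. T. Schaub, "What are higher-order networks?" *SIAM Rev.*, vol. 65, 2023.

[3] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[4] P. Moylan and D. Hill, "Stability criteria for large-scale systems," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[5] W. Fitzgibbon, S. Hollis, and J. Morgan, "Stability and Lyapunov functions for reaction-diffusion systems," *SIAM J. Math. Anal.*, vol. 28, 1997.

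[6] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[7] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148; *Automatica*, 2018.

[8] S. Stramigioli, "Energy-aware robotics," in *Mathematical Control Theory I*, Springer, 2015.

[9] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities," arXiv:2210.14992, 2022.

[10] M. Feinberg and R. Lavine, "Thermodynamics based on the Hahn–Banach theorem: The Clausius inequality," *Arch. Ration. Mech. Anal.*, vol. 82, 1983.

[11] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[12] J. Czartowski, A. de Oliveira Junior, and K. Korzekwa, "Thermal recall: Memory-assisted Markovian thermal processes," *PRX Quantum*, vol. 4, 040304, 2023.

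[13] T. Fritz and N. Rivera, "Dynamics from iterated averaging," arXiv:2508.21416, 2025.

[14] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[15] G. G. Lorentz, *Bernstein Polynomials*. University of Toronto Press, 1953.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.

[18] A. Pavlov, A. Pogromsky, N. van de Wouw, and H. Nijmeijer, "Convergent dynamics, a tribute to Boris Pavlovich Demidovich," *Syst. Control Lett.*, vol. 52, 2004.
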